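\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{ass}{Assumption}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\bbeta}{\bar\beta}
\DeclareMathOperator*{\ave}{ave}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Power Analysis of Randomization Tests for General Assignment Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under interference, a randomization test is run on a selected set of assignments, and its power depends on the geometry of that set.
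Yanagi and Sei derived a formula for the power when the outcomes are normal and the assignments are equidistant and treat equally many units.
Their simulations suggest that the formula remains accurate for other sets if the average distance is plugged in.
In this paper, we remove the equidistance assumption.
We prove that the error of the formula is at most $C_\alpha v$, where $v$ is the squared coefficient of variation of the Hamming distances between assignments.
The constant depends only on the significance level, and not on the numbers of units and assignments, the treated proportion, or the effect size.
The original theorem is the case $v=0$, and a lower bound shows that the order $v$ cannot be improved.
We also give a uniform error bound, with a slower rate, that needs neither normality nor equal group sizes.
\end{abstract}

\section{Introduction}
When the treatment of one unit can affect another, null hypotheses of interest are rarely sharp.
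A conditional randomization test restores sharpness by keeping only some of the units and assignments \citep{Athey,Basse}.
The {\it biclique test} of \cite{Puelz} finds such subsets for general forms of interference.
Many subsets are usually available, so one needs to predict the power that each of them will give.

\cite{YS}, building on \cite{Krieger}, obtained an exact power formula in which the pattern of the assignments enters through a single quantity $\Theta$.
Their theorem requires all pairs of assignments to have the same inner product.
This is a severe restriction: for example, it forces the number of assignments to be at most the number of units.
To select bicliques, they therefore replaced the common inner product by an average, and supported this step by simulation.

Other results do not quantify the error of that step.
\cite{Puelz} bound the power from below in terms of the size of a biclique.
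For group-invariance tests, \cite{KH} identify the power when the transformed signals are exactly orthogonal, and give consistency conditions in terms of the largest inner product.
Closest to our question, \cite{KK} show that the local power of a permutation test converges to that of the $z$-test if two dispersion measures of the design tend to zero.
They also show, for normal noise, that otherwise the critical value fails to converge to the normal quantile at some level.
They allow non-uniform designs, which we do not.
However, their results give no rate, keep the treated proportion away from $0$ and $1$, and do not describe the power for a bounded number of assignments.

In this paper, we determine the order of the error.
For normal outcomes and every assignment set with a common group size, it is at most a constant times the {\it square} of the relative spread of the distances between assignments (Theorem~\ref{main}).
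The bound holds in finite samples and is uniform in all parameters but the level.
For sets in which each assignment has the same average distance to the others, we find the loss relative to the $z$-test up to constant factors, which shows that the bound is sharp (Theorem~\ref{lower}).
Finally, we drop normality and the common group size as well (Theorem~\ref{general}).

Section~\ref{review} recalls the setting and the known formula.
Section~\ref{results} states our results, Section~\ref{examples} gives examples, and Section~\ref{conclusion} concludes.
All proofs are in the Appendix.

\section{Power for equidistant assignments: a review}\label{review}

\subsection{Notation and model}
We follow the setting of \cite{YS}.
There are $N$ units, and the assignment is uniform on a set $\Zbb=\{z^{(1)},\dots,z^{(m)}\}\subset\{1,-1\}^N$ of $m\ge2$ distinct, non-constant vectors, where $1$ means treatment.
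In a biclique test of a contrast between two exposures, the units are those of the biclique and $\pm1$ are the two exposures.
The potential outcomes are
\[
Y(z)=\frac{\tau}{2}z+Y_0,\qquad \tau\ge0,
\]
where the base outcomes $Y_{0,i}$ are i.i.d.\ with mean $\mu$ and variance $\sigma^2>0$.

Let $\tilde z_i$ be $z_i$ divided by the size of the group containing unit $i$, so that $T(z,Y)=\tilde z\cdot Y$ is the difference in means.
Fix $\alpha\in(0,1)$ and put $L=\lfloor m\alpha\rfloor$.
If $z^{(k)}$ is realized and $Y=Y(z^{(k)})$, the test rejects when
\[
\#\{l\ne k: T(z^{(l)},Y)\ge T(z^{(k)},Y)\}\le L-1 .
\]
The {\it average power} $\bbeta=\bbeta(\tau;\Zbb)$ is the probability of rejection over both $k$ and $Y_0$.

Write $\bar p$ for the average treated proportion and $\ave_{k\ne l}$ for the average over ordered pairs. Define
\[
r_{kl}=\frac{\tilde z^{(l)}\cdot z^{(k)}}2,\qquad
\bar\rho=\ave_{k\ne l}r_{kl},\qquad
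\Theta=\frac\tau\sigma\sqrt{N\bar p(1-\bar p)(1-\bar\rho)} .
\]
Here $r_{kk}=1$, and $r_{kl}<1$ for $k\neq l$.

\subsection{The power formula}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, $\bPhi=1-\Phi$, and $F_{\rm bin}$ the binomial distribution function. Set
\[
\Pcal(\Theta,m;\alpha)=\int F_{\rm bin}\bigl(L-1;\,m-1,\,\Phi(z-\Theta)\bigr)\phi(z)\,dz .
\]

\begin{ass}\label{normal}
The base outcomes are normally distributed.
\end{ass}

\begin{ass}\label{design}
(a) Every assignment treats the same proportion $p$ of the units.
(b) There is $\rho\in[0,1)$ with $r_{kl}=\rho$ for all $k\ne l$.
\end{ass}

\begin{thm}[\citealp{YS}, Theorem 4]\label{old}
Under Assumptions \ref{normal}, \ref{design}(a) and \ref{design}(b), $\bbeta=\Pcal(\Theta,m;\alpha)$.
\end{thm}

\section{Power for general assignment sets}\label{results}

\subsection{Error of the power formula}
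Let $H_{kl}$ be the Hamming distance between $z^{(k)}$ and $z^{(l)}$, and put
\[
\bar H=\ave_{k\ne l}H_{kl},\qquad v=\ave_{k\ne l}\Bigl(\frac{H_{kl}}{\bar H}-1\Bigr)^2 .
\]
Under Assumption \ref{design}(a) we have $H_{kl}=2Np(1-p)(1-r_{kl})$, and hence
\[
\Theta=\frac\tau\sigma\sqrt{\bar H/2},\qquad v=\frac{\ave_{k\ne l}(r_{kl}-\bar\rho)^2}{(1-\bar\rho)^2}.
\]

\begin{thm}[Power of randomization tests]\label{main}
There is a constant $C_\alpha$, depending only on $\alpha$, such that under Assumptions \ref{normal} and \ref{design}(a),
\[
\bigl|\bbeta(\tau;\Zbb)-\Pcal(\Theta,m;\alpha)\bigr|\le C_\alpha\,v
\]
for all $N$, $m$, $p$, $\Zbb$, $\sigma$ and $\tau\ge0$.
\end{thm}

Taking $v=0$ gives Theorem~\ref{old} and extends it to negative $\rho$.
In particular, $\bar\rho$ should not be truncated at zero, as it is in the plug-in quantity of \cite{YS}.
The theorem puts no condition on individual pairs, and $m$ may be exponentially large in $N$.

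The proof starts from an exact expression.
Let $U$ be the $m\times m$ matrix with zero diagonal and $U_{kl}=1-H_{kl}/\bar H$ for $k\ne l$. Define
\begin{equation}\label{Ab}
\Pi=I-\ind\ind^\T/m,\qquad A=\Pi U\Pi,\qquad b=-\frac\Theta2\diag A,
\end{equation}
where $\diag A$ is the vector of diagonal entries.

\begin{prop}\label{exact}
Suppose that Assumptions \ref{normal} and \ref{design}(a) hold and $\tau>0$.
Let $X\sim N_m(b,I+A)$, $K_s=\#\{k:X_k>s\}$ and $\kappa(s)=\Theta e^{\Theta s-\Theta^2/2}$. Then
\begin{equation}\label{rep}
\bbeta=\frac1m\int\kappa(s)\,\Exp\min(L,K_s)\,ds .
\end{equation}
If $(b,A)$ is replaced by $(0,0)$, the right-hand side becomes $\Pcal(\Theta,m;\alpha)$.
\end{prop}

For $L=1$, this is a form of the classical expression for the probability of correct decoding in a Gaussian channel \citep{Bal}; see \cite{Mul} for the associated extremal problem.
Proposition~\ref{exact} reduces Theorem~\ref{main} to comparing a count of correlated Gaussian exceedances with a binomial variable.
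The first-order term in $A$ vanishes by symmetry.
The main work is to bound the remainder uniformly in $m$, although the count is discontinuous and $I+A$ may be singular.

\subsection{Sharpness of the bound}
We call $\Zbb$ {\it regular} if $\sum_l H_{kl}$ does not depend on $k$.
Under Assumption \ref{design}(a), this holds whenever all units have the same probability of treatment.

\begin{thm}[Exact order of the loss]\label{lower}
Suppose that Assumptions \ref{normal} and \ref{design}(a) hold, $\Zbb$ is regular, $\alpha<1/2$ and $L\ge1$.
Let $s_0=\Phi^{-1}(1-L/m)$. There are $c_\alpha,C_\alpha>0$ such that
\begin{gather*}
c_\alpha\Theta e^{-\Theta^2/2}\Bigl(v+\frac1m\Bigr)\le\Phi(\Theta-s_0)-\bbeta\le C_\alpha\Bigl(v+\frac1m\Bigr),\\
\Pcal(\Theta,m;\alpha)-\bbeta\ge c_\alpha\Theta e^{-\Theta^2/2}\,v-\frac{C_\alpha}m .
\end{gather*}
\end{thm}

Here $\Phi(\Theta-s_0)$ is the power of a $z$-test with shift $\Theta$ and size $L/m$.
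For fixed $\Theta>0$, the formula therefore overstates the power by an amount of exact order $v$ for {\it every} regular set with $mv$ large enough.

\subsection{Removing the remaining assumptions}
In a biclique, the number of units with a given exposure usually varies between assignments.
To cover this case, put $y_{kl}=\{N\bar p(1-\bar p)/(1-\bar\rho)\}^{1/2}(\tilde z^{(l)}-\tilde z^{(k)})$ and
\[
\Delta=\ave_{k\ne l}\left\{\Bigl|\frac{1-r_{kl}}{1-\bar\rho}-1\Bigr|+\Bigl|\frac{|y_{kl}|^2}2-1\Bigr|\right\},\qquad
\ell=\ave_{k\ne l}\sum_{i=1}^N|y_{kl,i}|^3 .
\]
Both quantities can be computed from $\Zbb$.
Under Assumption \ref{design}(a), $\Delta\le2\sqrt v$ and $\ell=(8/\bar H)^{1/2}$.

\begin{thm}[Arbitrary sets and non-normal outcomes]\label{general}
Suppose that $\gamma=\Exp|Y_{0,1}-\mu|^3/\sigma^3<\infty$. Without Assumptions \ref{normal} and \ref{design}, for all $\Zbb$ and $\tau\ge0$,
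\[
\bigl|\bbeta(\tau;\Zbb)-\Pcal(\Theta,m;\alpha)\bigr|\le C_\alpha\bigl\{\Delta^{1/5}+(\gamma\ell)^{1/7}\bigr\}.
\]
\end{thm}

By comparison, the central limit theorem in \citet[Proposition 5]{YS} keeps $m$ fixed and retains all of Assumption~\ref{design}.
The power of a biclique test is a weighted average of the powers on its bicliques.
If each biclique fits the setting of Section~\ref{review}, our error bounds thus extend to the whole test by averaging.

\section{Examples}\label{examples}
In both examples the base outcomes are normal.

\begin{ex}[Subsets of complete randomization]
Choose $\Zbb$ uniformly among the $m$-element sets of assignments that treat $Np$ units.
The hypergeometric variance formula gives $\Exp\ave_{k\ne l}r_{kl}^2\le1/(N-1)$.
Considering $\bar\rho\le1/2$ and $\bar\rho>1/2$ separately, we see that $\min(v,1)\le4\ave_{k\ne l}r_{kl}^2$.
By Theorem~\ref{main}, the expected absolute error of the formula is $O(1/N)$, uniformly in $m$, $p$ and $\tau$.
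\end{ex}

\begin{ex}[Paired clusters]
Divide the units into $J$ pairs of clusters, all of one size, and treat one cluster in each pair.
The set of all $m=2^J$ assignments is regular.
The distances are proportional to a $\mathrm{Bin}(J,1/2)$ variable conditioned to be positive, so $v=1/J-(1+1/J)2^{-J}$.
For fixed $\Theta>0$ and $\alpha<1/2$, Theorems~\ref{main} and \ref{lower} show that $\Pcal-\bbeta$ has exact order $1/J$ as $J\to\infty$, whatever the cluster size.
Hence $v$ in Theorem~\ref{main} cannot be replaced by any function that is $o(v)$ as $v\to0$.
\end{ex}

\section{Conclusion}\label{conclusion}
We have shown that the formula of \cite{YS} holds without equidistance, up to an error that is quadratic in the spread of the distances, and that this order is optimal.
This supports the use of $\Theta$ for selecting bicliques, and identifies $v$ as a measure of how far it can be trusted.

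Some questions remain.
We have not tracked the constants, so the bounds give orders of magnitude and not numerical guarantees.
The sharp rate is proved for normal outcomes and a common group size, and we do not claim that the exponents in Theorem~\ref{general} are optimal.
Non-uniform designs and repeated exposure patterns are also left open.

\appendix
\section{Proofs}

We write $x\lesssim y$ or $x=O(y)$ for bounds whose constant depends only on $\alpha$ and on the order of any moment involved; $c>0$ denotes such a constant.
The norms $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ are the Euclidean, Frobenius and $L^q$ norms.
The letter $Z$ denotes a standard normal vector independent of everything else.

If $L=0$, then $\bbeta=\Pcal=0$. So we assume $L\ge1$.
Then $\alpha/2\le L/m\le\alpha$, and $s_0=\Phi^{-1}(1-L/m)$ is bounded.
Put $I_0=[s_0-1,s_0+1]$ and
\[
g_s(y)=(L-y)_+\quad(s\le s_0),\qquad g_s(y)=(y-L)_+\quad(s>s_0).
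\]
For $s\in I_0$ we have
\begin{equation}\label{gs}
g_s(y)\le|y-m\bPhi(s)|\;\ind\{|y-m\bPhi(s)|\ge cm|s-s_0|\}.
\end{equation}
We call a pair $(b,A)$ {\it $D$-admissible} if $I+A$ is a covariance matrix and
\[
\tr A=\ind^\T A\ind=\ind\cdot b=0,\qquad \|A\|_F\le D,\qquad |A\ind|,\ |\diag A|,\ |b|\le 2D/\sqrt m .
\]
For such a pair, $X$ and $K_s$ are as in Proposition~\ref{exact}, and $A^\circ$ is $A$ with its diagonal set to zero.
Thus $\ind^\T A^\circ\ind=0$ and $|A^\circ\ind|\le4D/\sqrt m$.
We write $X^0$ and $K^0_s$ for the case $(b,A)=(0,0)$.

\subsection{Proofs of theorems and propositions}

\begin{proof}[Proof of Proposition~\ref{exact}]
Let $x_k=(\ind+z^{(k)})/2$, let $\bar x$ be their mean, and put $w_k=(x_k-\bar x)/\sqrt{\bar H/2}$.
Under assignment $k$, the vector $y=\{Y-\tau\bar x-(\mu-\tau/2)\ind\}/\sigma$ has law $N(\Theta w_k,I)$.
Since $|x_k|^2=x_k\cdot\ind=Np$, the $m$ likelihoods are ordered in the same way as the numbers $x_k\cdot Y$, and hence as the statistics $T(z^{(k)},Y)$.
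Ties have probability zero.
So the test rejects exactly when the likelihood of the realized assignment is among the $L$ largest.

We have $\sum_kw_k=0$ and $|w_k-w_l|^2=2(1-U_{kl})$ for $k\ne l$, so the Gram matrix of the $w_k$ is $\Pi+A$.
Append the coordinate $m^{-1/2}$ to each $w_k$, and an independent $N(\Theta m^{-1/2},1)$ coordinate to $y$.
This preserves the ordering and changes the Gram matrix to $I+A$.
The likelihood ratio with respect to $N(0,I)$ is now
\[
\Lambda_k=e^{\Theta X_k-\Theta^2/2}=\int_{-\infty}^{X_k}\kappa(s)\,ds,\qquad X_k=w_k\cdot y-\Theta A_{kk}/2,
\]
and $X\sim N_m(b,I+A)$ when $y\sim N(0,I)$.
Therefore $m\bbeta$ is the expected sum of the $L$ largest $\Lambda_k$, which gives \eqref{rep}.

With orthonormal $w_k$, the same calculation gives the probability that $\Theta+Z_1$ is among the $L$ largest of $\Theta+Z_1,Z_2,\dots,Z_m$.
Conditioning on $Z_1=-z$ shows that this is $\Pcal$.
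\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $\tau=0$, both quantities equal $L/m$, so let $\tau>0$.
Since $\ind^\T U\ind=0$ and $\|U\|_F^2=m(m-1)v$, the matrix $A$ in \eqref{Ab} satisfies
\[
A\ind=0,\quad \diag A=-2U\ind/m,\quad \tr A=0,\quad |\diag A|^2\le4mv,\quad \|A\|_F\le m\sqrt v.
\]
Hence $(b,A)$ is $D$-admissible with $D=(1+\Theta)m\sqrt v$.

{\it Step 1: the additive part.}
Let $\Lambda_*=e^{\Theta s_0-\Theta^2/2}$.
Splitting \eqref{rep} at $s_0$ gives
\begin{equation}\label{split}
\bbeta=\frac{L\Lambda_*}m+\frac1m\sum_ku(1+A_{kk})-\Exp\Psi(X),\qquad
\Psi(X)=\frac1m\int\kappa(s)g_s(K_s)\,ds,
\end{equation}
where $u(y)=\Exp(e^{\Theta\sqrt yZ_1-\Theta^2y/2}-\Lambda_*)_+\in[0,1]$.
Differentiation gives
\[
u'(y)=\frac{\Theta}{2\sqrt y}\,\phi\Bigl(\frac{\Theta(1+y)/2-s_0}{\sqrt y}\Bigr).
\]
So $u'$ and $u''$ are bounded on $[1/2,3/2]$, uniformly in $\Theta$.
As $u$ is bounded, it follows that $|u(y)-u(1)-u'(1)(y-1)|\lesssim(y-1)^2$ for all $y\ge0$.
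Since $\tr A=0$, the average in \eqref{split} is $u(1)+O(v)$.
It remains to prove
\begin{equation}\label{goal}
|\Exp\Psi(X)-\Exp\Psi(X^0)|\lesssim v .
\end{equation}
We will use that $\Lambda_*$ and $\max_{I_0}\kappa$ are $O(e^{-\Theta^2/4})$.

{\it Step 2: the case $D\le1/20$.}
We claim that, whatever the value of $D$,
\begin{equation}\label{psi0}
\|\Psi(X^0)\|_{3/2}\lesssim e^{-\Theta^2/20}/m .
\end{equation}
Apply Minkowski's inequality to the integral defining $\Psi$, and consider three ranges.
On $I_0$, \eqref{gs} and Hoeffding's inequality give $\|g_s(K^0_s)\|_{3/2}\lesssim\sqrt m\,e^{-cm(s-s_0)^2}$, which contributes $O(e^{-\Theta^2/4}/m)$.
The range $s<s_0-1$ contributes at most $\Lambda_*e^{-cm}$.
For $s>s_0+1$, we have $g_s(K_s^0)\le m\ind\{K_s^0\ge L+1\}$, and this event has probability at most $\min\{e^{-cm},m^2\bPhi(s)^2\}$.
Writing $2/3=1/15+3/5$, the contribution is at most
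\[
e^{-cm/15}m^{6/5}\int_{s_0+1}^\infty\kappa(s)\bPhi(s)^{6/5}ds\lesssim\frac1m\int\kappa(s)e^{-3s^2/5}ds\lesssim\frac{\Theta e^{-\Theta^2/12}}m .
\]
This proves \eqref{psi0}.
If $D\le1/20$, Lemma~\ref{symm} bounds the left side of \eqref{goal} by a multiple of $D^2m^{-2}e^{-\Theta^2/20}\lesssim v$.

{\it Step 3: the case $D>1/20$.}
Under assignment $k$, the statistic of $l$ exceeds that of $k$ with probability $\bPhi(\Theta|w_k-w_l|/2)$.
All but a fraction $4v$ of the pairs have $|w_k-w_l|\ge1$.
Markov's inequality therefore gives
\begin{equation}\label{markov}
1-\bbeta\lesssim v+e^{-\Theta^2/8},\qquad 1-\Pcal\lesssim e^{-\Theta^2/8}.
\end{equation}
So we may assume $v\le e^{-\Theta^2/8}$.
We may also assume that $v$ is below a small absolute constant, so that $D/m=(1+\Theta)\sqrt v\le v^{2/5}\le1$.
As $D>1/20$, we get $1/m\lesssim v^{2/5}$ and $(D+\sqrt m)/m\lesssim v^{1/5}$.
Lemma~\ref{count} with $q=90$ yields
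\[
P(K_{s_0-1}<L)+P(K_{s_0+1}>L)\lesssim v^{18}.
\]
Hence the range $s<s_0-1$ contributes $O(v)$ to $\Exp\Psi(X)$.
The range $s>s_0+1$ contributes at most $m^{-1}\sum_k\Exp[\Lambda_k\ind\{K_{s_0+1}>L\}]$.
At most $4mv$ indices have $A_{kk}>1$, and for these we use $\Exp\Lambda_k=1$.
For the others, $\Exp\Lambda_k^2\le e^{2\Theta^2}\le v^{-16}$, so each term is $O(v^{-8}v^9)$ by the Cauchy--Schwarz inequality.
Thus this range also contributes $O(v)$.
The same bounds hold for $X^0$.

On $I_0$, apply Lemma~\ref{key} with $\omega=\kappa/\max_{I_0}\kappa$ and with $\max(D,1)\le20D$ in place of $D$.
The contributions of $I_0$ to $\Exp\Psi(X)$ and $\Exp\Psi(X^0)$ differ by $O(e^{-\Theta^2/4}D^2/m^2)=O(v)$.
This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
The case $\tau=0$ is immediate, so let $\tau>0$.
Regularity means $U\ind=0$. Then $A=U$, $b=0$, and $I+A$ is a correlation matrix.
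Since $L\Lambda_*/m+u(1)=\Phi(\Theta-s_0)$, equation \eqref{split} gives
\[
\bbeta=\Phi(\Theta-s_0)-\Exp\Psi(X),\qquad \Pcal=\Phi(\Theta-s_0)-\Exp\Psi(X^0).
\]
By Theorem~\ref{main} and \eqref{psi0}, it suffices to show $\Exp\Psi(X)\gtrsim\Theta e^{-\Theta^2/2}(v+1/m)$.

Put $\Xi^2=\|I+A\|_F^2=m+m(m-1)v\le m^2$, and let $s\in[s_0,s_0+1]$. Note that $s\ge\Phi^{-1}(1-\alpha)>0$.
The second-order Hermite component of $K_s$ is $\frac12s\phi(s)\sum_k(X_k^2-1)$, so
\[
\|K_s-\Exp K_s\|_2^2\ge\tfrac12s^2\phi(s)^2\,\Xi^2\gtrsim\Xi^2.
\]
Lemma~\ref{count} with $D=\|A\|_F$ gives $\|K_s-\Exp K_s\|_4\lesssim\Xi$.
By H\"older's inequality, $\Exp(K_s-\Exp K_s)_+\ge c_1\Xi$ for some $c_1\in(0,1]$ depending only on $\alpha$.
Also $L-\Exp K_s\le m(s-s_0)$.
So $\Exp g_s(K_s)\ge c_1\Xi/2$ whenever $0<s-s_0\le c_1\Xi/(2m)$.
On this interval $\kappa\ge\Theta e^{-\Theta^2/2}$.
Thus $\Exp\Psi(X)\gtrsim\Theta e^{-\Theta^2/2}\,\Xi^2/m^2$, and $\Xi^2/m^2\ge(v+1/m)/2$.
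\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
Put $\epsilon=\Delta^{1/5}+(\gamma\ell)^{1/7}>0$.
We may assume $\epsilon<\min(\alpha/2,1-\alpha)$.
Under assignment $k$, the test rejects when at most $L-1$ of the variables
\[
V_l=-\Theta\frac{1-r_{kl}}{1-\bar\rho}+y_{kl}\cdot\frac{Y_0-\mu\ind}\sigma\qquad(l\ne k)
\]
are non-negative.
Let $V_l^0=-\Theta+Z_l-Z_k$, and let $\Pcal_j(\Theta)$ be the probability that at most $j-1$ of the $V^0_l$ are non-negative, so that $\Pcal_L=\Pcal$.
The function $\Pcal_j(\Theta)$ is $1$-Lipschitz in $\Theta$, because $\Theta$ only shifts $Z_k$.
For $\Theta\ge0$, it is increasing and concave in $j$ by Proposition~\ref{exact}, with $\Pcal_0=0$.
Hence $|\Pcal_{L\pm i}(\Theta)-\Pcal_L(\Theta)|\le i/L$.

Fix a smooth non-decreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
The indicator of rejection lies between
\[
F_-(V)=\psi\Bigl(\frac{L-\sum_l\psi(1+V_l/\epsilon)}{\epsilon m}\Bigr)\quad\text{and}\quad
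F_+(V)=1-\psi\Bigl(\frac{\sum_l\psi(V_l/\epsilon)-L+1}{\epsilon m}\Bigr).
\]
With $i=\lfloor\epsilon m\rfloor$, we have $\Pcal_{L-i}(\Theta-\epsilon)\le\Exp F_-(V^0)\le\Exp F_+(V^0)\le\Pcal_{L+i}(\Theta+\epsilon)$.
So $\Exp F_\pm(V^0)=\Pcal+O(\epsilon)$.

For $F=F_\pm$, the chain rule gives
\[
|\partial_lF|\lesssim\frac1{\epsilon^2m},\qquad
|\partial_l\partial_jF|\lesssim\frac1{\epsilon^4m^2}+\frac{\ind\{l=j\}}{\epsilon^3m},\qquad
|(a\cdot\nabla)^3F|\lesssim\frac1{\epsilon^6m}\sum_l|a_l|^3 .
\]
Replace the standardized base outcomes by normal variables one at a time, as in Lindeberg's method.
After averaging over $k$, this changes $\Exp F(V)$ by $O(\gamma\ell\epsilon^{-6})$.
Next interpolate linearly between the mean and covariance of the resulting Gaussian vector and those of $V^0$.
The covariances of $V$ are $y_{kl}\cdot y_{kj}=(|y_{kl}|^2+|y_{kj}|^2-|y_{lj}|^2)/2$, and those of $V^0$ are $1+\ind\{l=j\}$.
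After averaging over $k$, this step costs $O(\Theta\Delta\epsilon^{-2}+\Delta\epsilon^{-4})$.
If $\Theta\le1/\epsilon$, all these errors are $O(\epsilon)$.

Finally, $\bbeta$ and $\Pcal$ are non-decreasing in $\Theta$.
At $\Theta=1/\epsilon$ both are $1-O(\epsilon)$, by the second bound in \eqref{markov} and the case just proved.
This covers $\Theta>1/\epsilon$.
\end{proof}

\subsection{Lemmas}
The first lemma gains a factor $1/m$ from permutation symmetry.
A related cancellation for symmetrized Gaussian density ratios appears in Section 34 of the preprint {\it Symmetry Breaking and Phase Transitions in Gaussian Noise Stability} (arXiv:2612.31389).

\begin{lem}\label{symm}
Let $(b,A)$ be $D$-admissible with $D\le1/20$.
If $\Psi$ is a symmetric function of at most exponential growth, then
$|\Exp\Psi(X)-\Exp\Psi(X^0)|\lesssim(D^2/m)\|\Psi(X^0)\|_{3/2}$.
\end{lem}

\begin{proof}
Put $G(x)=\Exp\Psi(x+Z/\sqrt2)$, $\nu_t=N_m(tb,I/2+tA)$, $\varrho_t=d\nu_t/d\nu_0$, and
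$\Lcal=\frac12\sum_{k,l}A_{kl}\partial_k\partial_l+b\cdot\nabla$.
By symmetry, the $\nu_0$-mean of $\nabla G$ is a multiple of $\ind$, and that of $\nabla^2G$ is a combination of $I$ and $\ind\ind^\T$.
So $\int\Lcal G\,d\nu_0=0$, and Gaussian interpolation gives
\begin{equation}\label{interp}
\Exp\Psi(X)-\Exp\Psi(X^0)=\int_0^1\!\!\int(\varrho_t-1)\,\Lcal G\,d\nu_0\,dt .
\end{equation}
Norms of $\varrho_t$ and $\Lcal G$ below are taken under $\nu_0$.
Since $\|2A\|_F\le1/10$ and $|b|\le1$, direct Gaussian integration gives $\|\varrho_t\|_6\lesssim1$.
With $\Sigma=I/2+tA$ and $y=\Sigma^{-1}(x-tb)$, we have
\[
\partial_t\log\varrho_t=b\cdot y+\tfrac12\{y^\T Ay-\tr(\Sigma^{-1}A)\}.
\]
This quadratic polynomial has mean and variance $O(D^2)$ under $\nu_0$, so its $L^6$ norm is $O(D)$ by hypercontractivity.
Integrating $\partial_t\varrho_t=\varrho_t\,\partial_t\log\varrho_t$ gives $\|\varrho_t-1\|_3\lesssim D$.

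The law of $\Lcal G$ under $\nu_0$ is unchanged if the indices of $(b,A)$ are permuted.
Let $\pi$ be a uniform random permutation.
For $k\ne l$ and $i\ne j$, the moment $\Exp[A_{\pi(k)\pi(l)}A_{\pi(i)\pi(j)}]$ equals
\[
\frac{\|A^\circ\|_F^2}{m(m-1)},\qquad
\frac{|A^\circ\ind|^2-\|A^\circ\|_F^2}{m(m-1)(m-2)},\qquad
\frac{2\|A^\circ\|_F^2-4|A^\circ\ind|^2}{m(m-1)(m-2)(m-3)},
\]
according as there are two, three or four distinct indices.
The matrix of these moments has absolute row sums $O(D^2/m^2)$, and hence operator norm $O(D^2/m^2)$.
The vectors $\diag A$ and $b$ have zero sum and squared length at most $4D^2/m$, so the same bound holds for their second-moment matrices after permutation.
Writing $\Lcal^\pi$ for the permuted operator, we obtain
\[
\{\Exp_\pi|\Lcal^\pi G(x)|^2\}^{1/2}\lesssim\frac Dm\bigl(\|\nabla^2G(x)\|_F+|\nabla G(x)|\bigr)
\lesssim\frac Dm\,\|\Psi(x+Z/\sqrt2)\|_{3/2}.
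\]
The last step uses Gaussian integration by parts and H\"older's inequality, together with $\|Z^\T MZ-\tr M\|_3\lesssim\|M\|_F$ and $\|a\cdot Z\|_3\lesssim|a|$.
Integrating the $3/2$ power over $\nu_0$ gives $\|\Lcal G\|_{3/2}\lesssim(D/m)\|\Psi(X^0)\|_{3/2}$.
Now apply H\"older's inequality to \eqref{interp}.
\end{proof}

The next lemma is a vector-valued form of an argument of \cite{NN}.

\begin{lem}\label{hermite}
Let $\hat X$ be a centered Gaussian vector with unit variances and correlation matrix $R$.
Let $q\ge2$ and $d\in\{1,2\}$, and suppose that each $h_k$ is orthogonal, under $N(0,1)$, to all polynomials of degree less than $d$.
Then, for any Euclidean vectors $a_k$,
\[
\Bigl\|\,\Bigl|\sum_kh_k(\hat X_k)a_k\Bigr|\,\Bigr\|_q^2\lesssim\max_k\|h_k(\hat X_k)\|_q^2\sum_{k,l}|a_k\cdot a_l|\,|R_{kl}|^d .
\]
\end{lem}

\begin{proof}
Write $\hat X_k=u_k\cdot Z$ with unit vectors $u_k$, and let $\delta$ be the Gaussian divergence operator.
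We use two consequences of Meyer's inequalities; see (2.8) and Lemmas 2.1 and 2.2, with their proofs, in the arXiv version of \cite{NN}.
First, $h_k(\hat X_k)=\delta^d(F_k(\hat X_k)u_k^{\otimes d})$, where $\|F_k^{(i)}(\hat X_k)\|_q\lesssim\|h_k(\hat X_k)\|_q$ for $0\le i\le d$.
Second, $\|\delta^d(M)\|_q\lesssim\sum_{i=0}^d\|\,|\nabla^iM|\,\|_q$ for tensor fields $M$, with a constant free of the dimension.

Apply these to the scalar sum with coefficients $a_k\cdot Z'$, where $Z'$ is an independent standard normal vector.
Average the $q$th power over $Z'$ and use the equivalence of Gaussian moments.
This bounds the left side of the lemma by a multiple of
\[
\sum_{i=0}^d\Bigl\|\sum_{k,l}(a_k\cdot a_l)R_{kl}^{d+i}F_k^{(i)}(\hat X_k)F_l^{(i)}(\hat X_l)\Bigr\|_{q/2}.
\]
The inequalities of Minkowski and H\"older finish the proof.
\end{proof}

\begin{lem}\label{count}
Let $(b,A)$ be $D$-admissible with $D\le m$. For $s\in I_0$ and $q\ge2$,
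\[
|\Exp K_s-m\bPhi(s)|\lesssim D^2/m,\qquad \|K_s-m\bPhi(s)\|_q\lesssim D+\sqrt m .
\]
\end{lem}

\begin{proof}
The probability $P(X_k>s)$ is a bounded function of $(A_{kk},b_k)$ that is smooth near $(0,0)$.
It therefore differs from its first-order Taylor polynomial by $O(A_{kk}^2+b_k^2)$ everywhere.
The linear terms sum to zero, which proves the first bound.

For the second, discard the indices with $|A_{kk}|>1/2$. There are at most $16D^2/m\le16D$ of them.
For the others, let $\hat X_k$ be the standardization of $X_k$, and write
\[
\ind\{X_k>s\}-P(X_k>s)=e_k(X_k-b_k)+h_k(\hat X_k),
\]
where $e_k$ is the density of $X_k$ at $s$.
Then $h_k$ is orthogonal to linear functions, and Lemma~\ref{hermite} with $d=2$ gives $\|\sum_kh_k(\hat X_k)\|_q\lesssim\sqrt m+D$.
Set $e_k=0$ for the discarded indices.
Then $e=\phi(s)\ind+e'$ with $|e'|\lesssim D/\sqrt m$.
So the Gaussian variable $e\cdot(X-b)$ has variance at most $2\phi(s)^2m+2(1+D)|e'|^2\lesssim m+D^2$.
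\end{proof}

For the last two lemmas we need more notation.
Suppose that $(b,A)$ is $D$-admissible with $1\le D\le\sqrt m/4$, so that $|A_{kk}|,|b_k|\le1/2$, and fix $s\in I_0$.
Let $S$ be the diagonal matrix with entries $(1+A_{kk})^{-1/2}$, and put
\[
\hat X=S(X-b),\qquad s_k=S_{kk}(s-b_k),\qquad Q=SA^\circ S,\qquad \lambda=1+2D,\qquad n=\lceil2\lambda\rceil .
\]
Then $\hat X$ has correlation matrix $R=I+Q$, with $\|Q\|_F\le2D$ and $R\preceq\lambda I$.
Also $\sum_k(s_k-s)^2\lesssim D^2/m$ and $n\le7D$.
For $0<t<1$, put $\eta=\sqrt{1-t}$ and
\[
\pi_k=\Phi\Bigl(\frac{\sqrt t\hat X_k-s_k}\eta\Bigr),\qquad
f_k=\frac1\eta\phi\Bigl(\frac{\sqrt t\hat X_k-s_k}\eta\Bigr),\qquad
W=\sum_k\pi_k(1-\pi_k)+\frac n2 .
\]
Note that $3\le W\le m$. We write $\pi f$ for the vector with entries $\pi_kf_k$.

\begin{lem}\label{forms}
In this setting the following bounds hold.
\begin{itemize}
\item[(i)] $\Exp W^{-q}\lesssim(m\eta)^{-q}$ for every $q>0$.
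\item[(ii)] $\|f_kf_l\|_{6/5}\lesssim\eta^{-7/6}$ for $k\ne l$, and $\|f_kf_l\|_{6/5}\lesssim\eta^{-1/3}$ if also $|Q_{kl}|\le1/2$.
\item[(iii)] $\|f^\T Qf\|_{6/5}+\|(\pi f)^\T Qf\|_{6/5}\lesssim D^2\eta^{-7/6}$.
\end{itemize}
\end{lem}

\begin{proof}
(i) We have $\Exp\pi_k(1-\pi_k)\gtrsim\eta$.
To see this, restrict to $|\sqrt t\hat X_k-s_k|\le\eta$ if $t\ge1/2$, and to $|\hat X_k|\le1$ otherwise.
Theorem 1 of \cite{CDP} states that $R\preceq\lambda I$ implies $\Exp\prod_kF_k(\hat X_k)\le\prod_k\|F_k(\hat X_k)\|_\lambda$ for non-negative $F_k$.
Take $F_k=e^{-x\pi_k(1-\pi_k)}$ with $x\le1/\lambda$, and use $e^{-y}\le1-y/2$ on $[0,1]$.
Together with monotonicity in $x$, this gives
\[
\Exp e^{-xW}\le\exp\{-x\lambda-cm\eta\min(x,1/\lambda)\}\qquad(x>0).
\]
Integrating against $x^{q-1}dx$ gives $\Exp W^{-q}\lesssim(m\eta)^{-q}+\lambda^{-q}e^{-cm\eta/\lambda}\lesssim(m\eta)^{-q}$.

(ii) Let $h$ be any of $f$, $\pi f$ and $f+\pi f$, and view $h_k$ as a function of $x=\hat X_k$. Then
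\begin{equation}\label{bump}
0\le h_k\lesssim1/\eta,\qquad \int h_k(x)e^{-x^2/4}dx\lesssim1,
\end{equation}
and $\Exp h_k$ is a Lipschitz function of $s_k$, uniformly in $t$.
For $t\le1/2$ these facts are immediate.
For $t>1/2$ they follow by substituting $y=(\sqrt tx-s_k)/\eta$.
In particular, $\int h_k^qe^{-x^2/4}dx\lesssim\eta^{1-q}$ and $\|h_k\|_q\lesssim\eta^{1/q-1}$ for $q\ge1$.
The first bound in (ii) follows from H\"older's inequality with $q=12/5$.
The second holds because the density of $(\hat X_k,\hat X_l)$ is then $O(e^{-|x|^2/4})$.

(iii) By polarization, it suffices to bound $h^\T Qh$ for the three choices of $h$.
Write $h=e+\tilde h$ with $e=\Exp h$.
The Lipschitz property gives $Se=e_*\ind+e'$ with $e_*=O(1)$ and $|e'|\lesssim D/\sqrt m\le1$.
Admissibility then gives $|Qe|\lesssim D$ and $|e^\T Qe|\lesssim D$.
By Lemma~\ref{hermite} with $d=1$,
\[
\|e^\T Q\tilde h\|_2^2\lesssim\eta^{-1}(1+\|Q\|_F)|Qe|^2\lesssim D^3/\eta .
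\]
It remains to treat $\tilde h^\T Q\tilde h$.
Call an index $k$ {\it exceptional} if $|Q_{kl}|>1/40$ for some $l$. There are $O(D^2)$ such indices.
Write $Q=Q'+Q''$, where $Q'$ is obtained by setting the exceptional rows and columns to zero.

The matrix $M=(Q''^2)^{1/2}$ has rank $O(D^2)$ and $\|M\|_F\le2D$, so $\tr M\lesssim D^2$.
Since $|\tilde h^\T Q''\tilde h|\le|M^{1/2}\tilde h|^2$, Lemma~\ref{hermite} with $d=1$ and $q=12/5$ gives
\[
\|\tilde h^\T Q''\tilde h\|_{6/5}\lesssim\eta^{-7/6}(\tr M+\|M\|_F\|Q\|_F)\lesssim D^2\eta^{-7/6}.
\]

For $Q'$ we expand the second moment, in the spirit of \cite{Taqqu}.
Consider the expectation of a product $\prod_aF_a(\hat X_a)$ over at most four distinct non-exceptional indices, as a function of their correlations.
The Gaussian density extends holomorphically to complex correlations of modulus at most $1/20$, and is $O(e^{-|x|^2/4})$ there.
So the expectation is holomorphic on this polydisc and is bounded by a multiple of $\prod_a\int|F_a|e^{-x^2/4}dx$.
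If $F_a$ is centered, the expectation vanishes when all correlations involving $a$ are zero.
Hence every monomial in its Taylor series involves every centered index.
The actual correlations are at most $1/40$ in modulus, so Cauchy's estimates and \eqref{bump} give, for distinct indices,
\begin{gather*}
\Exp\tilde h_k^2\tilde h_l^2\lesssim\eta^{-2},\qquad
|\Exp\tilde h_k^2\tilde h_l\tilde h_j|\lesssim\eta^{-1}(|Q_{lj}|+|Q_{kl}Q_{kj}|),\\
|\Exp\tilde h_k\tilde h_l\tilde h_i\tilde h_j|\lesssim\sum_{\mathcal G}\prod_{\{a,a'\}\in\mathcal G}|Q_{aa'}| .
\end{gather*}
Here $\mathcal G$ runs over the three perfect matchings and the four spanning stars on $\{k,l,i,j\}$, since every graph without isolated vertices contains one of these.

Now multiply by the coefficients in $(\tilde h^\T Q'\tilde h)^2$ and sum.
Terms with two distinct indices contribute $O(D^2\eta^{-2})$, and those with three contribute $O((D^3+D^4)\eta^{-1})$.
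Each matching contributes at most $\|Q\|_F^4$.
For the stars, put $d_k=\sum_lQ_{kl}^2\le(R^2)_{kk}\le\lambda$. Each star contributes at most
\[
\sum_kd_k\sum_{i,j}|Q_{ki}Q_{ij}Q_{jk}|\le\|Q\|_F\sum_kd_k^2\le\lambda\|Q\|_F^3\lesssim D^4 .
\]
Thus $\|\tilde h^\T Q'\tilde h\|_2\lesssim D^2/\eta$, which completes the proof.
\end{proof}

\begin{lem}\label{key}
Let $(b,A)$ be $D$-admissible with $1\le D\le m$. For every measurable $\omega:I_0\to[0,1]$,
\[
\Bigl|\int_{I_0}\omega(s)\{\Exp g_s(K_s)-\Exp g_s(K_s^0)\}\,ds\Bigr|\lesssim\frac{D^2}m .
\]
\end{lem}

\begin{proof}
If $D>\sqrt m/4$, then \eqref{gs} and Lemma~\ref{count} with $q=3$ bound both expectations by a multiple of $D(1+m|s-s_0|/D)^{-2}$, whose integral is $O(D^2/m)$.
So let $D\le\sqrt m/4$, and use the notation above.
For integers $j$, put
\[
B(j)=\int_{I_0}\omega(s)\,\Exp\min(j,K_s)\,ds,
\]
and define $B^0$ likewise.
By the first bound of Lemma~\ref{count}, it suffices to show $|B(L)-B^0(L)|\lesssim D^2/m$.

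{\it Step 1: smoothing in $j$.}
Let $\xi\sim\mathrm{Bin}(2n,1/2)-n$, and let $\zeta=\pm2n$ with equal probabilities, independently of each other and of everything else.
We claim that
\begin{equation}\label{desmooth}
\Exp B(L+\xi)\le B(L)\le2\Exp B(L+\xi)-\Exp B(L+\xi+\zeta).
\end{equation}
Indeed, $B$ is concave, so $G(y)=B(L)-\{B(L+y)+B(L-y)\}/2$ is even and convex with $G(0)=0$.
Hence $\Exp G(\xi+\zeta)\ge G(2n)\ge2G(n)\ge2\Exp G(\xi)\ge0$, which is \eqref{desmooth}.

The second difference of $B^0$ at $j$ has modulus at most $\int_{I_0}P(K_s^0=j)\,ds$.
This is $O(1/m)$, by the substitution $y=\bPhi(s)$ and the beta integral.
So for $B^0$, both outer terms of \eqref{desmooth} equal $B^0(L)+O(n^2/m)$.
As $n\le7D$, it now suffices to show that $|\Exp B(j+\xi)-\Exp B^0(j+\xi)|\lesssim D^2/m$ for every $j$.
By the symmetry of $\xi$, this follows from
\begin{equation}\label{smoothgoal}
\int_{I_0}\bigl|\Exp\min(j,K_s+\xi)-\Exp\min(j,K_s^0+\xi)\bigr|\,ds\lesssim D^2/m .
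\end{equation}

{\it Step 2: interpolation.}
Fix $s$ and $j$, and let $K(t)=\#\{k:\sqrt t\hat X_k+\eta Z_k>s_k\}$, so that $K(1)=K_s$.
This is the count at level $s$ for the pair $(b,A-(1-t)A^\circ)$, which is again $D$-admissible.
Given $\hat X$, it is a sum of independent Bernoulli variables with probabilities $\pi_k$.
Let $a$ be the conditional mass function of $K(t)+\xi$, and let $a_{kl}$ be the same with the $k$th and $l$th summands removed.

The function $t\mapsto\Exp\min(j,K(t)+\xi)$ is continuous on $[0,1]$.
The forward second difference of $y\mapsto\min(j,y)$ is $-\ind\{y=j-1\}$.
Differentiating the Gaussian density in its covariance $I+tQ$ \citep{Plackett} therefore gives, for $0<t<1$,
\begin{equation}\label{deriv}
\frac d{dt}\Exp\min(j,K(t)+\xi)=-\frac12\Exp\Gamma,\qquad
\Gamma=\sum_{k\ne l}Q_{kl}f_kf_l\,a_{kl}(j-1).
\end{equation}

{\it Step 3: bounding the derivative.}
In this step $\nabla a(y)=a(y)-a(y-1)$.
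The mass function $\tilde a$ of a sum of independent Bernoulli variables with mean $\tilde\mu$ and variance $\tilde W\ge1$ satisfies
\begin{equation}\label{local}
|\nabla^i\tilde a(y)|\lesssim\tilde W^{-(i+1)/2}\exp\bigl(-|y-\tilde\mu|/\tilde W^{1/2}\bigr)\qquad(0\le i\le3).
\end{equation}
To see this, apply Cauchy's formula on the circle $z=e^{x+\mathrm i\theta}$, $|\theta|\le\pi$, where $x=\pm\tilde W^{-1/2}$ has the sign of $y-\tilde\mu$.
On this circle the generating function has modulus at most $\exp(x\tilde\mu+x^2\tilde W-c\tilde W\theta^2)$, and $|1-z|\lesssim|x|+|\theta|$.

The law $a$ is a translate of such a law, with mean $\sum_k\pi_k$ and variance $W\in[3,m]$.
Passing to $a_{kl}$ changes the mean by at most $2$ and the variance by at most $1/2$.
Put $\Omega=\exp(-|j-\sum_k\pi_k|/\sqrt m)$.
Apply the operator $1+(\pi_k+\pi_l)\nabla$ to the identity $a=(1-\pi_k\nabla)(1-\pi_l\nabla)a_{kl}$. By \eqref{local},
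\[
a_{kl}(j-1)=a(j-1)+(\pi_k+\pi_l)\nabla a(j-1)+O(W^{-3/2}\Omega).
\]
Using \eqref{local} once more, we get
\[
|\Gamma|\lesssim\Omega W^{-1/2}\bigl(|f^\T Qf|+|(\pi f)^\T Qf|\bigr)+\Omega W^{-3/2}\sum_{k\ne l}|Q_{kl}|f_kf_l .
\]
Jensen's inequality and Lemma~\ref{count} for $K(t)$ give $\|\sum_k\pi_k-m\bPhi(s)\|_{24}\lesssim\sqrt m$.
Since $e^{-|y|}\lesssim(1+|y-y'|)^2(1+|y'|)^{-2}$ for all $y,y'$, it follows that
\[
\|\Omega\|_{12}\lesssim\chi(s):=\bigl(1+|j-m\bPhi(s)|/\sqrt m\bigr)^{-2}.
\]
Now apply H\"older's inequality with exponents $12$, $12$, $6/5$, and Lemma~\ref{forms}.
In the last sum, there are $O(D^2)$ pairs with $|Q_{kl}|>1/2$, and for them we use $W^{-3/2}\le W^{-1/2}$.
For the other pairs we use $\sum|Q_{kl}|\le2mD$. This gives
\[
\Exp|\Gamma|\lesssim\chi(s)\bigl\{(m\eta)^{-1/2}D^2\eta^{-7/6}+(m\eta)^{-3/2}mD\eta^{-1/3}\bigr\}
\lesssim\chi(s)\frac{D^2}{\sqrt m}(1-t)^{-11/12}.
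\]
The last factor is integrable in $t$, and $\int_{I_0}\chi(s)\,ds\lesssim m^{-1/2}$.
By \eqref{deriv}, the bound \eqref{smoothgoal} therefore holds with $K(0)$ in place of $K_s^0$.

{\it Step 4: from $K(0)$ to the binomial.}
The variable $K(0)$ is a sum of independent Bernoulli variables with probabilities $q_k=\bPhi(s_k)$. Let $\bar q$ be their mean.
The function $F(y)=\Exp\min(j,y+\xi)$ has first and second differences bounded by $1$.
Replacing $q_k$ and $q_l$ by their average changes $\Exp F(K(0))$ by at most $(q_k-q_l)^2/4$, and reduces $\sum_i(q_i-\bar q)^2$ by $(q_k-q_l)^2/2$.
Repeating this with the largest and smallest probabilities leads in the limit to $\mathrm{Bin}(m,\bar q)$. Therefore
\[
|\Exp F(K(0))-\Exp F(K_s^0)|\le\frac12\sum_k(q_k-\bar q)^2+m|\bar q-\bPhi(s)|\lesssim\frac{D^2}m,
\]
by $\sum_k(s_k-s)^2\lesssim D^2/m$ and Lemma~\ref{count}.
This proves \eqref{smoothgoal}.
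\end{proof}

\end{document}
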